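\documentclass[11pt]{article}
\usepackage{amsthm, amssymb, amsmath, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{Id}

\begin{document}

\title{Second order dynamical systems without weak solutions in compact Gelfand triples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Let $\VV\subseteq\HH$ be Hilbert spaces with compact embedding and let $\Phi:\VV\to\R$ be a convex potential. Second order dynamics built on the resolvent of $\partial\Phi$ are penalized versions of the system
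$$\ddot x(t)+\g(t)\dot x(t)+\partial\Phi(x(t))\ni0,$$
and their trajectories converge along subsequences as the penalty parameter grows. We show that the limit system can nevertheless have no weak solution, even if $\Phi$ is infinitely differentiable and its derivative $\VV\to\VV^*$ is strongly monotone and Lipschitz continuous. One can take $\VV=H^1_0(\Omega)$ and $\HH=L^2(\Omega)$ for any bounded Lipschitz domain, with the Hessian of $\Phi$ uniformly as close as desired to that of the Dirichlet energy. For a dense set of initial data there is then no weak solution on any time interval, for any nonnegative locally absolutely continuous damping function $\g$. No energy inequality is imposed. Thus the existence theory for monotone operators of parabolic type has no hyperbolic counterpart.

\section{Introduction and preliminaries}\label{sec1}

Consider, in a real Hilbert space $\HH$, the second order evolution inclusion
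\begin{equation}\label{incl}
\ddot x(t)+\g(t)\dot x(t)+Ax(t)\ni0,\qquad x(0)=u_0,\quad \dot x(0)=v_0,
\end{equation}
where $A=\partial\Phi$ is the subdifferential of a proper, convex and lower semicontinuous function and $\g\ge0$ is a damping function.

In order to solve $0\in Ax+Dx+N_{\zer B}(x)$, with $D$ and $B$ cocoercive, Bo\c t, Csetnek and L\'aszl\'o \cite{bcl} introduced the system
\begin{equation}\label{bcl}
\ddot x(t)+\g(t)\dot x(t)+x(t)=J_{\lambda(t)A}\big(x(t)-\lambda(t)D(x(t))-\lambda(t)\beta(t)B(x(t))\big).
\end{equation}
Here $A$ enters only through its resolvent, so that \eqref{bcl} is well posed. For $D=B=0$ and constant $\lambda$, a rescaling of time and of the damping turns \eqref{bcl} into
\begin{equation}\label{pen}
\ddot x(t)+\g(t)\dot x(t)+A_\lambda x(t)=0,\qquad x(0)=u_0,\quad \dot x(0)=v_0,
\end{equation}
where $A_\lambda$ is the Yosida approximation of $A$. It is the gradient of
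$$\Phi_\lambda(x)=\min_{p\in\HH}\Big\{\Phi(p)+\frac1{2\lambda}\|x-p\|^2\Big\},$$
so \eqref{pen} is a penalized version of \eqref{incl} with penalty parameter $1/\lambda$. This leads us to ask whether the penalization can be removed, that is, whether \eqref{incl} itself has trajectories.

For first order systems the answer is always positive \cite{brezis}. For \eqref{incl} the question goes back to Br\'ezis. Schatzman \cite{schatzman} answered it positively in finite dimension by passing to the limit in the undamped system \eqref{pen}; see \cite{acr} for the damped case. The natural substitute for finite dimension is compactness. One assumes that $\Phi$ is differentiable and coercive on a space $\VV$ which is compactly embedded in $\HH$, and one looks for weak solutions that are bounded in $\VV$. This is the setting of the monotonicity method of Lions \cite{lions}, where the existence problem for the wave equation with the $p$-Laplacian also originates. Approximate solutions now converge uniformly in $\HH$ along subsequences, and it only remains to identify the limit of the nonlinear term. This has been done when the damping is an operator which is coercive on a compactly embedded subspace \cite{emmrich-siska}, and for certain local equations in one space dimension \cite{diperna}. Otherwise one usually resorts to measure-valued solutions, as in \cite{dst}. To the best of our knowledge, neither an existence theorem nor a counterexample was known for monotone potential operators in compact Gelfand triples with scalar damping or without damping.

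We prove that there is no such existence theorem, even under far stronger hypotheses. A special case of our main result, Theorem \ref{main}, reads as follows. Let $\Omega\subseteq\R^d$, $d\geq1$, be a bounded Lipschitz domain and let $\e>0$. There is a $C^\infty$ gradient mapping $\mathcal N:H^1_0(\Omega)\to H^{-1}(\Omega)$ with Lipschitz constant at most $\e$ such that, for a dense set of initial data in $H^1_0(\Omega)\times L^2(\Omega)$, the equation
$$u_{tt}+\g(t)u_t-\Delta u+\mathcal N(u)=0$$
has no solution in $L^\infty(0,T;H^1_0(\Omega))$ for any $T>0$. The same mapping and the same data work for all nonnegative locally absolutely continuous $\g$. The mapping $\mathcal N$ is nonlocal, so the result does not decide the case of the $p$-Laplacian. It shows that no argument based only on convexity, smoothness and compactness can do so.

The example is first built for a periodic string. One Fourier mode serves as a clock, which divides time into stages accumulating at $t=0$. During stage $j$ another mode, the $j$-th pump, modulates the propagation speed of infinitely many wave packets of much higher frequency. This multiplies the energies of all these packets by essentially the same factor $G_j\ge1$. If the packets are weak, they do not disturb the pump, and then $G_j\ge16$. These two rules turn out to be incompatible with finite energy.

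Several ingredients have predecessors. Amplification of the tail of a series underlies the counterexamples to Peano's theorem in Banach spaces \cite{yorke,godunov,hajek-johanis}, which however rest on the absence of compactness. Nonexistence for linear wave equations with a prescribed irregular coefficient is due to Colombini, De Giorgi and Spagnolo \cite{cds}. Loss of derivatives and blow-up for the nonlocal Kirchhoff equation are studied in \cite{gg1,gg2}. Amplification of high frequency waves by a slowly modulated medium appears in \cite{colombini-rauch,galiffi}, and the solvability of a sinusoidal modulation is familiar from \cite{wen-wu}. Designing a nonlocal nonlinearity which executes a prescribed program is in the spirit of Tao \cite{tao}.

Section \ref{sec2} defines weak solutions and studies the limit $\lambda\to0$ in \eqref{pen}. Section \ref{sec3} contains three lemmas and the construction of the potential. The nonexistence results are proved in Section \ref{sec4}.

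We conclude this section by fixing the notation (see \cite{bauschke-book} for the notions from convex analysis). The inner product and the norm of $\HH$ are $\la\cdot,\cdot\ra$ and $\|\cdot\|$. We write $J_{\lambda A}=(\id+\lambda A)^{-1}$ and $A_\lambda=\lambda^{-1}(\id-J_{\lambda A})$. Throughout, $L$ is a positive definite self-adjoint operator with compact resolvent in the infinite-dimensional space $\HH$. Its eigenvalues, repeated according to multiplicity, are $\omega_1^2\le\omega_2^2\le\dots$, and the numbers $\omega_m>0$ are its \emph{frequencies}. We set $\VV=\dom L^{1/2}$ and $\|u\|_\VV=\|L^{1/2}u\|$. The embedding $\VV\subseteq\HH$ is dense and compact. Fr\'echet derivatives on $\VV$ are denoted by $d\Phi,d^2\Phi,\dots$.

For $\e\in(0,1)$, we call $\Phi:\VV\to\R$ \emph{$\e$-admissible} if it is of class $C^\infty$, each of its derivatives of order at least two is bounded, $\Phi(0)=0$, $d\Phi(0)=0$ and
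\begin{equation}\label{hess}
(1-\e)\|h\|_\VV^2\le d^2\Phi(u)[h,h]\le(1+\e)\|h\|_\VV^2\qquad\forall u,h\in\VV.
\end{equation}
Extended by $+\infty$ to $\HH$, such a function is convex and has compact sublevel sets. The operator $A=\partial\Phi$ is maximally monotone and strongly monotone, and its resolvents are compact. One has $w\in Au$ if and only if $u\in\VV$ and $\la w,h\ra=d\Phi(u)[h]$ for all $h\in\VV$.

Finally, $\T=\R/2\pi\mathbb Z$ carries the Lebesgue measure of total mass one. A prime denotes the derivative with respect to $\theta\in\T$, and $\|\cdot\|$ also denotes the norm of $L^2(\T)$. The \emph{model spaces} are
$$\HH_0=\Big\{u\in L^2(\T;\R):\int_\T u=0\Big\},\qquad \VV_0=\HH_0\cap H^1(\T),\qquad\|u\|_{\VV_0}=\|u'\|.$$
They correspond to $Lu=-u''$, for which every positive integer is a double frequency.

\section{Weak solutions and the penalized trajectories}\label{sec2}

The only assumption on the damping is
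$$(H1):\ \g:[0,+\infty)\to[0,+\infty)\mbox{ is locally absolutely continuous.}$$
It covers $\g=0$, constant damping and the vanishing damping $\g(t)=\alpha/(1+t)$.

\begin{definition}\label{weak}
Let $\Phi$ be $\e$-admissible, $(u_0,v_0)\in\VV\times\HH$ and $T>0$. A map $x:[0,T]\to\VV$ is a \emph{weak solution} of \eqref{incl} on $[0,T]$ if $\sup_{t}\|x(t)\|_\VV<+\infty$ and, for every $h\in\VV$, the function $x_h=\la x(\cdot),h\ra$ has the following properties:

(i) $x_h$ is of class $C^1$ and $\dot x_h$ is absolutely continuous;

(ii) $\ddot x_h(t)+\g(t)\dot x_h(t)+d\Phi(x(t))[h]=0$ for almost every $t\in[0,T]$;

(iii) $x_h(0)=\la u_0,h\ra$ and $\dot x_h(0)=\la v_0,h\ra$.
\end{definition}

After a modification on a null set, every distributional solution in the usual class $L^\infty(0,T;\VV)\cap W^{1,\infty}(0,T;\HH)$ is a weak solution. We require no bound on the velocity, no continuity in the norm of $\VV$ and no energy inequality.

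The following theorem uses only classical arguments. It isolates the one property which the penalized trajectories may lack.

\begin{theorem}\label{approx}
Suppose that $(H1)$ holds, that $\Phi$ is $\e$-admissible and that $(u_0,v_0)\in\VV\times\HH$. Then the following statements hold:
\begin{itemize}
\item[(i)] for every $\lambda>0$, the system \eqref{pen} has a unique solution $x_\lambda\in C^2([0,+\infty);\HH)$;
\item[(ii)] every sequence $\lambda_n\to0$ has a subsequence along which $x_{\lambda_n}$ converges in $\HH$, uniformly on bounded intervals, to a Lipschitz curve $x$ which is bounded in $\VV$;
\item[(iii)] if, along such a subsequence, $\dot x_{\lambda_n}\to\dot x$ strongly in $L^2(0,T;\HH)$, then $x$ is a weak solution of \eqref{incl} on $[0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The operator $A_\lambda$ is Lipschitz continuous, so the Cauchy--Lipschitz theorem applies.

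(ii) Put $p_\lambda=J_{\lambda A}x_\lambda$. The energy $\frac12\|\dot x_\lambda\|^2+\Phi_\lambda(x_\lambda)$ is nonincreasing, hence
$$\frac12\|\dot x_\lambda\|^2+\frac{1-\e}2\|p_\lambda\|_\VV^2+\frac1{2\lambda}\|x_\lambda-p_\lambda\|^2\le\frac12\|v_0\|^2+\Phi(u_0).$$
Since the balls of $\VV$ are compact in $\HH$, the Arzel\`a--Ascoli theorem gives the claim.

(iii) Write $x_n$ and $p_n$ for $x_{\lambda_n}$ and $p_{\lambda_n}$. Then $p_n\rightharpoonup x$ in $L^2(0,T;\VV)$ and, along a further subsequence, $d\Phi(p_n)\rightharpoonup\xi$ in $L^2(0,T;\VV^*)$. As $A_{\lambda_n}x_n\in Ap_n$, the curve $x$ satisfies Definition \ref{weak} with $\xi$ in place of $d\Phi(x)$. Let $0\le\phi\in C_c^\infty(0,T)$. Since $x_n-p_n=\lambda_nA_{\lambda_n}x_n$,
$$\int_0^T\phi\,d\Phi(p_n)[p_n]\,dt\le\int_0^T\phi\,\la A_{\lambda_n}x_n,x_n\ra\,dt=\int_0^T\Big(\phi\|\dot x_n\|^2+(\dot\phi-\g\phi)\la\dot x_n,x_n\ra\Big)dt.$$
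The right-hand side converges to the same expression with $x$ in place of $x_n$. This expression equals $\int_0^T\phi\,\xi[x]\,dt$, as one sees by multiplying the equation for $x_h$ by $\phi x_h$, integrating, and summing over an orthonormal eigenbasis of $L$. By \eqref{hess},
$$(1-\e)\limsup_{n\to\infty}\int_0^T\phi\|p_n-x\|_\VV^2\,dt\le\limsup_{n\to\infty}\int_0^T\phi\,\big(d\Phi(p_n)-d\Phi(x)\big)[p_n-x]\,dt\le0.$$
Since $d\Phi$ is Lipschitz continuous, it follows that $\xi=d\Phi(x)$.
\end{proof}

\section{Preparatory lemmas and the construction of the potential}\label{sec3}

The energy of a high frequency wave which travels to the right with speed $c(t,\theta)$ is governed by the transport equation
\begin{equation}\label{transport}
\mu_t+c\mu'+2c'\mu=0.
\end{equation}
This is a standard fact of geometric optics (see, for instance, \cite{tartar}). We need a version which is uniform in the coefficients and allows for a truncation in frequency.

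\begin{lemma}\label{optics}
For every integer $k\ge1$ there is an integer $\nu^*(k)>k$ with the following property. Let $T\in(0,1]$, and let $\g$ be absolutely continuous on $[0,T]$ with $0\le\g\le k$ and $\int_0^T|\dot\g|\,dt\le k$. Let $c(t,\cdot)$ be a real trigonometric polynomial of degree at most $k$, with coefficients in $W^{2,\infty}(0,T)$, such that
$$\tfrac12\le c\le\tfrac32,\qquad|c_t|\le k^5,\qquad|c_{tt}|\le k^5,\qquad c(0,\cdot)=1.$$
Let $\nu\ge\nu^*(k)$ be an integer and let $Q$ be the orthogonal projection onto the span $Y$ of $\cos m\theta$ and $\sin m\theta$, $k<m\le\nu^3$. Let $y:[0,T]\to Y$ solve
\begin{equation}\label{band}
y_{tt}+\g y_t=Q(c^2y')',\qquad y(0)=\nu^{-1}\sin\nu\theta,\quad y_t(0)=-\cos\nu\theta,
\end{equation}
and let $\mu$ solve \eqref{transport} with $\mu(0,\cdot)=1$. Then, with $\Gamma(t)=\int_0^t\g(\tau)\,d\tau$,
$$\Big|\,2e^{\Gamma(t)}\int_\T c\,(y')^2-\int_\T\mu\,\Big|\le\frac12\qquad\forall t\in[0,T].$$
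\end{lemma}

\begin{proof}
In this proof $C$ and the constants in $O(\cdot)$ depend only on $k$. Put $a=c^2$. By Bernstein's inequality, the $\theta$-derivatives of $c$, $c_t$ and $a$ which occur below are bounded by $C$.

\emph{Step 1: Sobolev bounds.} For $l\in\{-1,0,2\}$ let $w=\partial_\theta^ly\in Y$, where $\partial_\theta^{-1}$ is the antiderivative with mean zero. Then $w_{tt}+\g w_t=Q(aw')'+Qf$, where
$$f=-a'w'\quad(l=-1),\qquad f=0\quad(l=0),\qquad f=(2a'y''+a''y')'\quad(l=2).$$
In each case $\|f\|\le C\|w'\|$. The energy $\mathcal E=\|w_t\|^2+\int_\T a(w')^2$ therefore satisfies $\dot{\mathcal E}\le C\mathcal E$, and $\mathcal E(0)=\nu^{2l}$. Hence, on $[0,T]$,
\begin{equation}\label{sob}
\|y\|\le C\nu^{-1},\qquad\|y_t\|+\|y'\|\le C,\qquad\|y'''\|\le C\nu^2.
\end{equation}
Write \eqref{band} as $y_{tt}+\g y_t=(ay')'+r$, where $r=(Q-\id)(ay')'$. After two integrations by parts, the Fourier coefficients of $r$ of order at most $k$ are bounded by $C\|y\|$. The part of $r$ with frequencies above $\nu^3$ has norm at most $\nu^{-3}\|(ay')''\|\le C\nu^{-3}\|y'''\|$. Consequently, $\|r\|\le C\nu^{-1}$.

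\emph{Step 2: the reflected wave is small.} Put $R=y_t-cy'$ and $S=y_t+cy'$. Both are bounded by $C$ in $L^2(\T)$, and
\begin{align}
R_t+cR'&=\frac12\Big(c'-\frac{c_t}c\Big)(S-R)-\frac\g2(R+S)+r,\label{R}\\
S_t-cS'&=\frac12\Big(c'+\frac{c_t}c\Big)(S-R)-\frac\g2(R+S)+r.\label{S}
\end{align}
With $g=c'+c_t/c+\g$, equation \eqref{S} gives
\begin{equation}\label{S2}
\frac d{dt}\|S\|^2=\int_\T\Big(\frac{c_t}c-\g\Big)S^2-\int_\T gRS+2\int_\T Sr.
\end{equation}
The product $RS$ satisfies the identity
$$RS=y_t^2-a(y')^2=(yy_t)_t-(ayy')'+\g yy_t-yr.$$
We have $|g|+|g'|\le C$ and $\int_0^T\sup_\theta|g_t|\,dt\le C$. Integration by parts and \eqref{sob} thus give $|\int_0^t\int_\T gRS\,d\tau|\le C\nu^{-1}$ for all $t\in[0,T]$. Since $S(0)=0$, we obtain from \eqref{S2} and Gronwall's lemma that $\|S\|^2\le C\nu^{-1}$.

\emph{Step 3: transport of the main wave.} By \eqref{R}, the function $P=R^2/c$ satisfies
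$$P_t+cP'+2c'P+\g P=\frac1c\Big(c'-\frac{c_t}c-\g\Big)RS+\frac{2Rr}c.$$
The right-hand side is $O(\nu^{-1/2})$ in $L^1(\T)$, uniformly in time. Fix $t\in[0,T]$ and let $\varphi$ solve the adjoint equation $\varphi_\tau+c\varphi'-c'\varphi=0$ on $[0,t]$ with $\varphi(t,\cdot)=1$. Along the characteristics, the derivatives of $\varphi$ and $\varphi'$ are $c'\varphi$ and $c''\varphi$, so that $|\varphi|+|\varphi'|\le C$. The integral $\int_\T\varphi\mu$ is constant in time, while the derivative of $e^{\Gamma}\int_\T\varphi P$ is $O(\nu^{-1/2})$. As $P(0,\theta)=2+2\cos2\nu\theta$, we get
$$e^{\Gamma(t)}\int_\T P(t,\cdot)=2\int_\T\varphi(0,\cdot)+O(\nu^{-1/2})=2\int_\T\mu(t,\cdot)+O(\nu^{-1/2}).$$
Finally, $R=S-2cy'$ implies $\int_\T P=4\int_\T c(y')^2+O(\nu^{-1/2})$. The conclusion follows for all $\nu$ above a bound which depends only on $k$.
\end{proof}

When the speed is modulated by a single harmonic, the total mass in \eqref{transport} can be computed from an ordinary differential equation.

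\begin{lemma}\label{gain}
Let $k\ge1$ be an integer, let $\zeta:[a,b]\to\mathbb C$ be continuous, and put
$$c(t,\theta)=1+\RE\big(\overline{\zeta(t)}e^{\ii k\theta}\big),\qquad\alpha(t)=ke^{-\ii kt}\zeta(t).$$
Let $(m,p):[a,b]\to\R\times\mathbb C$ be the solution of
\begin{equation}\label{ode}
\dot m=\RE(\bar\alpha p),\qquad\dot p=\alpha m,\qquad m(a)=1,\quad p(a)=0.
\end{equation}
Then the following statements hold:
\begin{itemize}
\item[(i)] if $\mu$ is a real $C^1$ solution of \eqref{transport} with $\int_\T e^{\ii k\theta}\mu(a,\cdot)=0$, then $\int_\T\mu(t,\cdot)=m(t)\int_\T\mu(a,\cdot)$ for all $t\in[a,b]$;
\item[(ii)] $1\le m(t)\le\exp\int_a^t|\alpha|\,d\tau$ for all $t\in[a,b]$;
\item[(iii)] if $\RE\alpha\ge0$ on $[a,b]$, then $m(b)\ge\int_a^b\RE\alpha\,dt$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a smooth function $\varphi$ of $\theta$ we have $\frac d{dt}\int_\T\varphi\mu=\int_\T(c\varphi'-c'\varphi)\mu$. The factor $c\varphi'-c'\varphi$ equals $k\IM(\bar\zeta e^{\ii k\theta})$ for $\varphi=1$, and it equals $\ii k(e^{\ii k\theta}+\zeta)$ for $\varphi=e^{\ii k\theta}$. Hence the pair
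$$\Big(\int_\T\mu,\ -\ii e^{-\ii kt}\int_\T e^{\ii k\theta}\mu\Big)$$
solves the differential equations in \eqref{ode}, which are linear over $\R$. Its second component vanishes at $t=a$, so it is a real multiple of $(m,p)$.

(ii) The quantity $m^2-|p|^2$ is constant, so $m=\sqrt{1+|p|^2}\ge1$ and $\dot m\le|\alpha|m$.

(iii) We have $m(b)\ge\RE p(b)=\int_a^bm\RE\alpha\,dt\ge\int_a^b\RE\alpha\,dt$.
\end{proof}

The next lemma will produce the contradiction. Empty products are equal to one.

\begin{lemma}\label{series}
Let $J\ge0$ be an integer, $\delta>0$ and $G_j\ge1$ for $j>J$. Put
\begin{equation}\label{Sigma}
\Sigma_j=\sum_{n\ge j}9^{-n}G_{j+1}\cdots G_n\in(0,+\infty]\qquad(j>J).
\end{equation}
Suppose that $G_j\ge16$ whenever $\Sigma_j\le\delta4^{-j}$. Then $\sum_{n>J}9^{-n}G_{J+1}\cdots G_n=+\infty$.
\end{lemma}

\begin{proof}
Assume that the series converges. Then all $\Sigma_j$ are finite, and $\Sigma_j=9^{-j}+G_{j+1}\Sigma_{j+1}$. For $r_j=4^j\Sigma_j$ this gives $r_{j+1}\le4r_j/G_{j+1}$.

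We claim that $r_j\ge\delta/4$ for all $j>J$. If $r_j<\delta/4$, then $r_{j+1}<\delta$, hence $G_{j+1}\ge16$ and $r_{j+1}\le r_j/4$. By induction, $r_n\le4^{j-n}r_j$ for all $n\ge j$. This means that $\Sigma_n=O(16^{-n})$, which contradicts $\Sigma_n\ge9^{-n}$.

Now consider the tails $T_j=\sum_{n\ge j}9^{-n}G_{J+1}\cdots G_n=G_{J+1}\cdots G_j\,\Sigma_j>0$. By the claim,
$$\frac{T_{j+1}}{T_j}=1-\frac{9^{-j}}{\Sigma_j}\ge1-\frac4\delta\Big(\frac49\Big)^j.$$
Since $\sum_j(4/9)^j<+\infty$, the sequence $(T_j)$ has a positive limit. This is impossible for the tails of a convergent series.
\end{proof}

We now construct the potential on the model space $\VV_0$. Fix $\chi\in C^\infty(\R)$ with compact support in $(1,2)$ such that $0\le\chi\le1$ and $\int_\R\chi\ge\frac12$. Put $\chi_j(s)=\chi(2^js)$ and $m_0=\max\{1,\sup|\dot\chi|,\sup|\ddot\chi|\}$. Fix also $\eta\in C^\infty(\R)$ with $\eta=1$ on $(-\infty,1]$ and $\eta=0$ on $[4,+\infty)$. Given integers
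\begin{equation}\label{order}
1<k_1<\nu_1<\nu_1^3<k_2<\nu_2<\nu_2^3<k_3<\dots,
\end{equation}
we distinguish three kinds of components of $u\in\VV_0$, which involve disjoint sets of frequencies:
\begin{itemize}
\item the \emph{clock} $s(u)=\la u,e_0\ra$, where $e_0=\sqrt2\cos\theta$;
\item the \emph{pumps} $Z_j(u)=2\int_\T u'e^{\ii k_j\theta}\in\mathbb C$, $j\geq1$, for which $|Z_j(u)|\le\sqrt2\|u'\|$;
\item the \emph{packets} $Q_nu$, $n\geq1$, where $Q_n$ is the orthogonal projection onto the frequencies $k_n<m\le\nu_n^3$.
\end{itemize}
The component of $u'$ of frequency $k_j$ is $\RE(\overline{Z_j(u)}e^{\ii k_j\theta})$. We set
$$\kappa_j=\frac{4^j}{k_j},\qquad b_j(u)(\theta)=\kappa_j\,\chi_j(s(u))\RE\big(\overline{Z_j(u)}e^{\ii k_j\theta}\big)$$
and
\begin{equation}\label{Wj}
W_j(u)=\frac12\,\eta\Big(\frac{\|u'\|^2}{j^2}\Big)\sum_{n\ge j}\int_\T\big(2b_j(u)+b_j(u)^2\big)(Q_nu')^2.
\end{equation}

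\begin{lemma}\label{potential}
Let $\e\in(0,1)$. The integers in \eqref{order} can be chosen so that $k_1\ge13m_0$,
\begin{equation}\label{choice}
k_j\mbox{ divides }k_{j+1},\qquad\kappa_j\le\frac1{4j},\qquad\nu_j\ge\nu^*(k_j)\qquad\forall j\ge1,
\end{equation}
and so that $W=\sum_{j\ge1}W_j$ has the following properties: the series can be differentiated term by term, $\sup_u\|dW(u)\|\le1$, and
$$\Phi_0(u)=\frac12\|u'\|^2+W(u)$$
is $\e$-admissible on $\VV_0$.
\end{lemma}

\begin{proof}
The trilinear form $(b,u,\tilde u)\mapsto\sum_{n\ge j}\int_\T b\,Q_nu'\,Q_n\tilde u'$ has norm at most one on $L^\infty(\T)\times\VV_0\times\VV_0$. The linear map $u\mapsto\RE(\overline{Z_j(u)}e^{\ii k_j\theta})$ has norm at most $\sqrt2$ from $\VV_0$ to $L^\infty(\T)$, and $|s(u)|\le\|u'\|$. Moreover, $W_j$ vanishes for $\|u'\|\ge2j$. By the product and chain rules, $W_j$ is of class $C^\infty$ and each of its derivatives is bounded. For the same reason there is a constant $\Lambda_j>0$, which depends on $j$, $\chi$ and $\eta$ but not on the integers in \eqref{order}, such that
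$$\sup_u\|d^mW_j(u)\|\le\Lambda_j\kappa_j\qquad\mbox{for }0\le m\le j+1,\mbox{ provided }\kappa_j\le1.$$
Choose $k_1,\nu_1,k_2,\nu_2,\dots$ successively so that $k_1\ge13m_0$, \eqref{order} and \eqref{choice} hold, and $\Lambda_j\kappa_j\le\e2^{-j}$. Then the series of the derivatives of any fixed order converges uniformly, and $\|dW\|\le\e$ and $\|d^2W\|\le\e$ everywhere. Each $W_j$ vanishes near the origin, so $W(0)=0$ and $dW(0)=0$.
\end{proof}

\section{Main result: the nonexistence of trajectories}\label{sec4}

We treat the model spaces first. For an integer $j_0\ge0$ and $\sigma\in(0,1/128]$, consider the initial data
\begin{equation}\label{data}
u_0=\sum_{j>j_0}\Big(2^{-j}\,\frac{\sin k_j\theta}{k_j}+3^{-j}\,\frac{\sin\nu_j\theta}{\nu_j}\Big),\qquad v_0=\sigma e_0-u_0'.
\end{equation}
They belong to $\VV_0\times\HH_0$ and tend to zero in this space as $j_0\to\infty$ and $\sigma\to0$.

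\begin{theorem}\label{model}
Let $\Phi_0$ be the potential of Lemma \ref{potential}, let $(u_0,v_0)$ be given by \eqref{data}, and suppose that $(H1)$ holds. Then \eqref{incl} with $A=\partial\Phi_0$ has no weak solution on any interval $[0,T]$, $T>0$.
\end{theorem}

\begin{proof}
Assume that $x$ is a weak solution on $[0,T]$. We write $s(t)$, $Z_j(t)$ and $b_j(t,\cdot)$ for $s(x(t))$, $Z_j(x(t))$ and $b_j(x(t))$, and we put $y_n=Q_nx$.

\emph{Step 1: the stages.} The test function $h=e_0$ gives
\begin{equation}\label{clock}
\ddot s+\g\dot s+s=-dW(x)[e_0],\qquad s(0)=0,\quad\dot s(0)=\sigma,
\end{equation}
and the right-hand side of the equation is bounded by one. After decreasing $T$, we may assume that
$$T\le1,\qquad\int_0^T\g\,dt\le\frac14,\qquad\frac\sigma2\le\dot s\le2\sigma\ \mbox{ on }[0,T].$$
Choose an integer $J\ge j_0$ such that $2^{-J}\le s(T)$ and
$$J>\max\Big\{\sup_{[0,T]}\|x'\|,\ \max_{[0,T]}\g,\ \int_0^T|\dot\g|\,dt\Big\}.$$
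For $j\ge J$ define $t_j$ by $s(t_j)=2^{-j}$. The sequence $(t_j)$ decreases to zero. For $j>J$ we call $I_j=[t_j,t_{j-1}]$ the $j$-th stage. From now on, $t\in[0,t_J]$.

For $j\le J$, the function $W_j$ vanishes in a neighborhood of $x(t)$. For $j>J$, the factor $\eta$ in \eqref{Wj} equals one in a neighborhood of $x(t)$. For these $j$, the function $t\mapsto\chi_j(s(t))$ is supported in the interior of $I_j$, and $|b_j|\le\sqrt2\,j\kappa_j\le\frac12$.

\emph{Step 2: the equations of the packets and the pumps.} Let $n>J$ and put
$$c_n=1+\sum_{J<j\le n}b_j.$$
At each time at most one $b_j$ is nonzero. Hence $\frac12\le c_n\le\frac32$ and $c_n^2=1+\sum_{J<j\le n}(2b_j+b_j^2)$. Testing with functions in the range of $Q_n$, we obtain
\begin{equation}\label{packet}
\begin{gathered}
(y_n)_{tt}+\g(y_n)_t=Q_n(c_n^2y_n')',\\
y_n(0)=3^{-n}\nu_n^{-1}\sin\nu_n\theta,\qquad(y_n)_t(0)=-3^{-n}\cos\nu_n\theta.
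\end{gathered}
\end{equation}
Let $j>J$. We test with the real and imaginary parts of $h=2e^{\ii k_j\theta}/(\ii k_j)$, for which $Z_j=\int_\T x'h'=k_j^2\int_\T xh$. This gives
\begin{equation}\label{pump}
\ddot Z_j+\g\dot Z_j+k_j^2Z_j=-k_j^2F_j,\qquad Z_j(0)=2^{-j},\quad\dot Z_j(0)=\ii k_j2^{-j},
\end{equation}
where $F_j=2\kappa_j\chi_j(s)\sum_{n\ge j}\int_\T(1+b_j)e^{\ii k_j\theta}(y_n')^2$. In particular,
\begin{equation}\label{F}
|F_j|\le3\kappa_j\chi_j(s)\sum_{n\ge j}\|y_n'\|^2.
\end{equation}

We check that $c_n$ and $\g$ satisfy the hypotheses of Lemma \ref{optics} on $[0,t_J]$ with $k=k_n$. By \eqref{choice}, $k\ge4n4^n$. The conditions on $\g$ hold because $J<k$. Let $J<j\le n$. We have $|Z_j|\le\sqrt2\,n\le k$ and $|F_j|\le3n^2\le k$. As $\g\ge0$ and $T\le1$, equation \eqref{pump} yields $|\dot Z_j|\le3k^3$, and then $|\ddot Z_j|\le5k^4$. Furthermore, $|\dot s|\le1$ and, by \eqref{clock}, $|\ddot s|\le n+2\le k$. The first two time derivatives of $\chi_j(s)$ are therefore bounded by $m_0k$ and $2m_0k^2$. It follows that
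$$|\partial_tb_j|\le4m_0k^3\le k^5,\qquad|\partial_t^2b_j|\le13m_0k^4\le k^5.$$
The same bounds hold for $c_n$, since the $b_j$ have disjoint supports in time. Finally, $c_n(t,\cdot)$ has degree at most $k$ and $c_n(0,\cdot)=1$.

\emph{Step 3: all packets have the same gain.} Let $\mu_n$ solve \eqref{transport} with $c=c_n$ and $\mu_n(0,\cdot)=1$, and put $M_n(t)=\int_\T\mu_n(t,\cdot)$. For $j>J$, let $(m_j,p_j)$ be the solution of \eqref{ode} on $I_j$ with
$$\alpha=\alpha_j:=k_j\kappa_j\chi_j(s)e^{-\ii k_jt}Z_j,$$
and put $G_j=m_j(t_{j-1})\ge1$. These quantities do not depend on $n$.

On $[0,t_n]$ we have $c_n=1$ and $\mu_n=1$. Let $J<j\le n$. On $[0,t_j]$ the coefficient $c_n$ involves only the frequencies $0,k_{j+1},\dots,k_n$, so it is $2\pi/k_{j+1}$-periodic in $\theta$. By uniqueness for \eqref{transport}, so is $\mu_n(t_j,\cdot)$. As $0<k_j<k_{j+1}$, we get $\int_\T e^{\ii k_j\theta}\mu_n(t_j,\cdot)=0$. On $I_j$ we have $c_n=1+b_j$, and Lemma \ref{gain}(i) applies with $\zeta=\kappa_j\chi_j(s)Z_j$. By downward induction on $j$,
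\begin{equation}\label{M}
M_n(t)=m_j(t)\,G_{j+1}\cdots G_n\qquad\forall t\in I_j,\ J<j\le n.
\end{equation}
In particular, $M_n\ge1$ on $[0,t_J]$. We apply Lemma \ref{optics} to $3^ny_n$, which solves \eqref{band} by \eqref{packet}. Since $\frac12\le c_n\le\frac32$ and $1\le e^\Gamma\le2$, it gives
\begin{equation}\label{compare}
\frac1{12}\,9^{-n}M_n(t)\le\|y_n'(t)\|^2\le2\cdot9^{-n}M_n(t)\qquad\forall t\in[0,t_J],\ n>J.
\end{equation}
Taking $t=t_J$ and summing over $n$, we obtain
\begin{equation}\label{finite}
\sum_{n>J}9^{-n}G_{J+1}\cdots G_n\le12\|x'(t_J)\|^2<+\infty.
\end{equation}

\emph{Step 4: weak packets do not disturb the pump.} Define $\Sigma_j$ by \eqref{Sigma} and put $\delta=\sigma e^{-3/\sigma}/96$. Let $j>J$ be such that $\Sigma_j\le\delta4^{-j}$. We show that $G_j\ge16$.

Write $\alpha_j=w_jz_j$, where
$$w_j=2^{-j}k_j\kappa_j\chi_j(s)=2^j\chi(2^js),\qquad z_j=2^je^{-\ii k_jt}Z_j.$$
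The substitution $\xi=2^js(t)$ shows that
\begin{equation}\label{w}
32\le\frac1{4\sigma}\le\int_{I_j}w_j\,dt\le\frac2\sigma.
\end{equation}
By \eqref{pump}, the deviation $E=Z_j-2^{-j}e^{\ii k_jt}$ satisfies $E(0)=\dot E(0)=0$ and
$$\ddot E+\g\dot E+k_j^2E=-k_j^2F_j-\ii k_j2^{-j}\g e^{\ii k_jt}.$$
Since $\g\ge0$, the energy estimate for this oscillator gives
$$\big(|E(t)|^2+k_j^{-2}|\dot E(t)|^2\big)^{1/2}\le\int_0^t\big(k_j|F_j|+2^{-j}\g\big)\,d\tau.$$
The force $F_j$ vanishes on $[0,t_j]$. On $I_j$, relations \eqref{F}, \eqref{M} and \eqref{compare} yield $k_j|F_j|\le6\cdot2^jw_jm_j\Sigma_j$. Therefore
\begin{equation}\label{boot}
|z_j(t)-1|=2^j|E(t)|\le\frac14+6\delta\int_{t_j}^tw_jm_j\,d\tau\qquad\forall t\in I_j.
\end{equation}
In particular, $|z_j(t_j)-1|\le\frac14$. Suppose that $|z_j-1|\le\frac12$ on $[t_j,t]\subseteq I_j$. By Lemma \ref{gain}(ii) and \eqref{w} we have $m_j\le e^{3/\sigma}$ on this interval, so \eqref{boot} improves the bound to
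$$|z_j(t)-1|\le\frac14+\frac{12\delta}\sigma e^{3/\sigma}=\frac38.$$
By continuity, $|z_j-1|\le\frac12$ on the whole of $I_j$. Hence $\RE\alpha_j\ge w_j/2$ there, and Lemma \ref{gain}(iii) together with \eqref{w} gives $G_j\ge16$.

The numbers $G_j$ thus satisfy the hypotheses of Lemma \ref{series}, whose conclusion contradicts \eqref{finite}.
\end{proof}

To transfer the example to other spaces we use the following assumption on the frequencies of $L$:
$$(H2):\ \mbox{for every }q>1,\quad\liminf_{r\to+\infty}\frac1r\,\#\{m:r\le\omega_m<qr\}>0.$$

\begin{remark}\label{weyl}
Assumption $(H2)$ holds whenever $\#\{m:\omega_m<r\}\sim ar^d$ with $a>0$ and $d\ge1$. By Weyl's law, this includes the Dirichlet Laplacian on every bounded Lipschitz domain $\Omega\subseteq\R^d$, for which $\HH=L^2(\Omega)$ and $\VV=H^1_0(\Omega)$. The mapping $\mathcal N$ of the introduction is then $d\Phi+\Delta$, with $\Phi$ as in the next theorem.
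\end{remark}

Our main result is the following.

\begin{theorem}\label{main}
Suppose that $(H2)$ holds and let $\e\in(0,1)$. There are an $\e$-admissible potential $\Phi:\VV\to\R$ and a dense set $\mathcal D\subseteq\VV\times\HH$ with the following property. For every $(u_0,v_0)\in\mathcal D$, every $\g$ satisfying $(H1)$ and every $T>0$, the system \eqref{incl} with $A=\partial\Phi$ has no weak solution on $[0,T]$.
\end{theorem}

\begin{proof}
We place countably many rescaled copies of the model in the spectrum of $L$. Choose $q>1$ and $\e_0\in(0,1)$ such that $(1+\e_0)q^2\le1+\e$ and $(1-\e_0)q^{-2}\ge1-\e$. Let $\Phi_0$ be the $\e_0$-admissible potential of Lemma \ref{potential}. By $(H2)$, there are $a,r_0>0$ such that $[r,qr)$ contains at least $ar$ frequencies of $L$ for every $r\ge r_0$. Put
$$K=\max\{qr_0,2q/a\},\qquad K_l=2^lK\quad(l\ge1).$$

Consider the pairs $(l,f)$, where $l\ge1$ and $f$ is one of the basis vectors $\sqrt2\cos m\theta$, $\sqrt2\sin m\theta$ of $\HH_0$. Give such a pair the frequency $K_lm$. If an interval $[q^n,q^{n+1})$, $n\in\mathbb Z$, contains the frequency of some pair, then $q^n\ge r_0$. The number of pairs with frequency in this interval is at most
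$$\sum_{l\ge1}\frac{2q^{n+1}}{K_l}=\frac{2q^{n+1}}K\le aq^n.$$
We can therefore assign to the pairs distinct vectors $e_{l,f}$ of an orthonormal eigenbasis of $L$, in such a way that the ratio between the frequencies of $e_{l,f}$ and of $(l,f)$ lies in $[q^{-1},q]$. Define $U_l:\HH\to\HH_0$ by $U_lu=\sum_f\la u,e_{l,f}\ra f$, and let $\Pi$ be the orthogonal projection onto the closed span of the unassigned eigenvectors. Then
\begin{equation}\label{norms}
q^{-2}\|u\|_\VV^2\le\|\Pi u\|_\VV^2+\sum_{l\ge1}\|K_lU_lu\|_{\VV_0}^2\le q^2\|u\|_\VV^2\qquad\forall u\in\VV.
\end{equation}
We set
$$\Phi(u)=\frac12\|\Pi u\|_\VV^2+\sum_{l\ge1}\Phi_0(K_lU_lu).$$
Recall that $\Phi_0$ and $d\Phi_0$ vanish at the origin and that each higher derivative of $\Phi_0$ is bounded. Recall also that $\sum_l\|h_l\|^m\le(\sum_l\|h_l\|^2)^{m/2}$ for $m\ge2$. Taylor's formula and \eqref{norms} then show that $\Phi$ is of class $C^\infty$, that its derivatives are obtained term by term, and that those of order at least two are bounded. The bounds \eqref{hess} follow from \eqref{norms} and the choice of $q$ and $\e_0$. Thus $\Phi$ is $\e$-admissible.

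Let $\mathcal D$ be the set of all $(u_0,v_0)\in\VV\times\HH$ such that, for some $l$, the pair $(K_lU_lu_0,U_lv_0)$ is of the form \eqref{data}. Suppose that $x$ is a weak solution on $[0,T]$ with such data. Testing with $U_l^*h$, $h\in\VV_0$, we find that
$$\tilde x(t)=K_lU_l\,x(t/K_l)$$
is a weak solution on $[0,K_lT]$ for the potential $\Phi_0$, the damping $K_l^{-1}\g(t/K_l)$ and the initial data $(K_lU_lu_0,U_lv_0)$. This contradicts Theorem \ref{model}.

It remains to show that $\mathcal D$ is dense. Let $(u,v)\in\VV\times\HH$, and let $(\bar u_l,\bar v_l)$ be data of the form \eqref{data} which tend to zero in $\VV_0\times\HH_0$. The pairs
$$\big(u-U_l^*U_lu+K_l^{-1}U_l^*\bar u_l,\ \ v-U_l^*U_lv+U_l^*\bar v_l\big)$$
belong to $\mathcal D$. By \eqref{norms}, they converge to $(u,v)$ in $\VV\times\HH$ as $l\to\infty$.
\end{proof}

\begin{remark}
(i) Allowing shocks does not help. In the formulation of \cite{schatzman}, $x$ is Lipschitz continuous, $\Phi(x)$ is bounded, and $-\ddot x-\g\dot x$ is an $\HH$-valued measure $\mathfrak m$ such that
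$$\int_0^T\big(\Phi(w)-\Phi(x)\big)\,dt\ge\int_{[0,T]}\la w-x,d\mathfrak m\ra$$
for all continuous curves $w$ with $\Phi(w)$ integrable. Take $w=x\pm\tau\phi h$ with $\phi\in C([0,T])$ and $h\in\VV$, and let $\tau\to0$. This shows that $x$ is a weak solution. Hence Schatzman's theorem does not extend from finite dimension to potentials with compact sublevel sets.

(ii) A trajectory can cease to exist while its energy is conserved. Let $\g=0$ and let $u_0$ and $\sigma$ be as in \eqref{data}. The curve $x(t)=u_0(\cdot-t)+\sigma\sin(t)\,e_0$ satisfies $s(x(t))\le0$ on $[-\pi,0]$, so it solves the model equation there. It is continuous in $\VV_0$, it is of class $C^1$ in $\HH_0$, and it has constant energy. By Theorem \ref{model}, it has no continuation beyond $t=0$.

(iii) We claim no regularity of the data in $\mathcal D$ beyond finite energy, and we do not know whether $(H2)$ can be omitted.
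\end{remark}

We finally return to the question of removing the penalization.

\begin{corollary}\label{cor}
Suppose that $(H1)$ and $(H2)$ hold. Let $\Phi$ and $\mathcal D$ be as in Theorem \ref{main}, so that $A=\partial\Phi$ is strongly monotone and has compact resolvents. Let $(u_0,v_0)\in\mathcal D$ and let $x_\lambda$ be the solution of \eqref{pen}. Then the following statements hold:
\begin{itemize}
\item[(i)] every sequence $\lambda_n\to0$ has a subsequence along which $x_{\lambda_n}$ converges in $\HH$, uniformly on bounded intervals;
\item[(ii)] no limit $x$ obtained in this way is a weak solution of \eqref{incl} on any interval $[0,T]$;
\item[(iii)] kinetic energy is lost in the limit from the very start: along such a subsequence,
$$\liminf_{n\to\infty}\int_0^T\|\dot x_{\lambda_n}(t)\|^2dt>\int_0^T\|\dot x(t)\|^2dt\qquad\forall T>0.$$
\end{itemize}
\end{corollary}

\begin{proof}
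Statement (i) is Theorem \ref{approx}(ii), and (ii) follows from Theorem \ref{main}. The velocities converge weakly to $\dot x$ in $L^2(0,T;\HH)$. If (iii) failed for some $T$, a subsequence of them would converge strongly, and Theorem \ref{approx}(iii) would contradict (ii).
\end{proof}

\end{document}
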